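# A Short Proof of the Linear Convergence of Policy Gradient Methods for Finite MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhandari and Russo (2021) gave three geometric convergence bounds for policy gradient methods in finite MDPs, covering exact line search, constant step-size Frank-Wolfe, and natural policy gradient with adaptive step-sizes. We derive all three from one inequality, proved in a few lines from the definitions. Each method, Frank-Wolfe included, minimizes the current Q-function plus a nonnegative penalty that vanishes at the current policy. We compare the minimizer with a point on the segment from the current policy to the greedy one, and the three bounds come from three choices of that point.

## 1 Introduction

Policy gradient methods minimize a non-convex loss, and early global analyses gave sub-linear rates (Agarwal et al., 2021). Bhandari and Russo (2021) showed that in finite MDPs with exact gradients, large steps give these methods a linear rate like that of policy iteration. Their theorem has three parts, each with its own proof. Part (a) treats exact line search by identifying a policy iteration update in the search set and bounding its progress through the Bellman residual. Part (b) treats Frank-Wolfe by iterating a monotone operator. Part (c) treats natural policy gradient (NPG) by splitting the actions according to their gaps, and needs two further lemmas.

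Here we give one argument for the whole theorem. About the MDP, it uses only the definition of the Q-function. About the update, it uses only that a minimizer does at least as well as any other point.

**Scope of this work:** The contribution is the proof. We keep all four algorithms, the step-size rules and the constants. We also make explicit one convention about line search that the original proof relies on, and show that part (a) is false without it.

**On related work:** The simplest earlier route we know combines the original proofs of (a) and (b) with the analysis of Johnson et al. (2023) for (c). They compare a mirror descent step with the greedy policy through the three-point lemma for Bregman divergences, and obtain the rate $\gamma$. We borrow that comparison but do not need the lemma. Khodadadian et al. (2021) and Chen and Maguluri (2022) obtained the same rate for NPG earlier. Liu et al. (2024, Theorems 2.12 and 2.14) give general maximum-norm recursions close to those below, under one-step hypotheses that are then verified for each algorithm. Xiao (2022) and Nanda and Chen (2026) prove linear rates for a different step-size rule, a prespecified increasing one.

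Two other ideas come from earlier work. Kuba et al. (2022) study general nonnegative penalties that vanish at the current policy, and prove monotone improvement and asymptotic convergence. The description of a Frank-Wolfe step as minimization over a contracted feasible set is known in convex optimization (Doikov and Nesterov, 2023; Richtárik and Tovmasyan, 2026).

## 2 Problem Formulation

We use the notation of Bhandari and Russo (2021). There is a finite state space $\mathcal S$, a discount factor $\gamma\in(0,1)$, and $k$ arms. An action is a point $a$ of the simplex $\mathcal A=\Delta^{k-1}$, whose vertices $e_1,\dots,e_k$ represent the arms. The cost $g(s,a)$ and the transition probabilities $P(s'|s,a)$ are linear in $a$. A policy is a map $\pi:\mathcal S\to\mathcal A$. Throughout, $\|\cdot\|$ is the maximum norm.

**Cost-to-go functions.** Let $J_\pi(s)$ be the expected discounted cost of $\pi$ from state $s$, and let $J^*(s)=\inf_\pi J_\pi(s)$. The *error* of $\pi$ is the nonnegative vector $E_\pi=J_\pi-J^*$. The function

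$$Q_\pi(s,a)=g(s,a)+\gamma\sum_{s'}P(s'|s,a)J_\pi(s')$$

is linear in $a$ and satisfies $Q_\pi(s,\pi(s))=J_\pi(s)$. Subtracting the definitions for two policies $\pi$ and $\sigma$ gives

$$Q_\pi(s,a)\le Q_\sigma(s,a)+\gamma\max_{s'}\big(J_\pi(s')-J_\sigma(s')\big).\tag{1}$$

We write $\pi_+(s)$ for a minimizer of $Q_\pi(s,\cdot)$, with ties broken arbitrarily. Thus $\pi_+$ is a greedy, or policy iteration, update of $\pi$.

**Loss function.** Fix an initial distribution $\rho$ with $\rho_{\min}=\min_s\rho(s)>0$. The loss is $\ell(\pi)=(1-\gamma)\langle\rho,J_\pi\rangle$. Let $P_\pi$ be the transition matrix of $\pi$. The occupancy measure $\eta_\pi=(1-\gamma)\rho(I-\gamma P_\pi)^{-1}$ is positive in every state. Differentiating $J_\pi(s)=Q_\pi(s,\pi(s))$ with respect to $\pi$ gives the policy gradient formula (Sutton et al., 2000),

$$\langle\nabla\ell(\pi),\bar\pi\rangle=\sum_s\eta_\pi(s)\,Q_\pi(s,\bar\pi(s)).$$

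We need this formula only to write down the algorithms.

## 3 Policy gradient methods as penalized policy iteration

Call $\pi'$ a *penalized step* from $\pi$ if, in every state $s$,

$$\pi'(s)\in\arg\min_{a\in\mathcal A}\big\{Q_\pi(s,a)+R_s(a)\big\},\qquad\text{where } R_s:\mathcal A\to[0,\infty]\text{ and }R_s(\pi(s))=0.\tag{2}$$

Policy iteration is the case $R_s\equiv0$. All four algorithms have this form.

**Frank-Wolfe.** The update is $\pi'=(1-\alpha)\pi+\alpha\pi_+$ with $\alpha\in[0,1]$. By linearity, $\pi'(s)$ minimizes $Q_\pi(s,\cdot)$ over the set $(1-\alpha)\pi(s)+\alpha\mathcal A$, which contains $\pi(s)$. So (2) holds with $R_s=0$ on this set and $R_s=\infty$ outside it.

**Projected gradient descent, mirror descent and NPG.** For $\alpha>0$, these methods minimize $\langle\nabla\ell(\pi),\bar\pi\rangle$ plus a sum of regularizers, one for each state. The problem separates over states, and dividing the term for $s$ by $\eta_\pi(s)$ gives (2):

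| Method | Regularizer at $a=\bar\pi(s)$ | Penalty $R_s(a)$ |
|---|---|---|
| Projected gradient | $\frac{1}{2\alpha}\lVert a-\pi(s)\rVert_2^2$ | $\frac{1}{2\alpha\eta_\pi(s)}\lVert a-\pi(s)\rVert_2^2$ |
| Mirror descent | $\frac1\alpha D_{\rm KL}(a\,\Vert\,\pi(s))$ | $\frac{1}{\alpha\eta_\pi(s)}D_{\rm KL}(a\,\Vert\,\pi(s))$ |
| NPG | $\frac{\eta_\pi(s)}\alpha D_{\rm KL}(a\,\Vert\,\pi(s))$ | $\frac1\alpha D_{\rm KL}(a\,\Vert\,\pi(s))$ |

The NPG minimizer is the usual softmax update $\pi'(s,i)\propto\pi(s,i)e^{-\alpha Q_\pi(s,e_i)}$. In part (c) below, its step-size may depend on the state.

**Exact line search.** Let $\pi^{t+1}_\alpha$ be the update of $\pi^t$ with step-size $\alpha$, and let $R^\alpha_s$ be its penalty. Exact line search minimizes $\ell$ over the closure of this family of policies. We use only the consequence

$$\ell(\pi^{t+1})\le\ell(\pi^{t+1}_\alpha)\quad\text{for every }\alpha.\tag{3}$$

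Bhandari and Russo treat the search set as containing a policy iteration update. For the two KL methods, this can fail when $\pi^t$ has a zero entry. In that case only, we admit the update explicitly as the step $\alpha=\infty$, with zero penalty. Then, for every method,

$$\inf_\alpha R^\alpha_s(a)=0\quad\text{for all }s\text{ and }a.\tag{4}$$

Indeed, the Frank-Wolfe penalty vanishes at $\alpha=1$. Each of the others is either a finite quantity divided by $\alpha$ or vanishes at the admitted step $\alpha=\infty$.

## 4 Main result: geometric convergence

The following is Theorem 1 of Bhandari and Russo (2021).

**Theorem 1 (Geometric convergence).** *Let $\pi^0,\pi^1,\dots$ be the iterates of a method from Section 3.*

**(a) Exact line search.** *For each of the four methods with exact line search,*

$$\|J_{\pi^t}-J^*\|\le\big(1-\rho_{\min}(1-\gamma)\big)^t\,\frac{\|J_{\pi^0}-J^*\|}{\rho_{\min}}.$$

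**(b) Constant step-size Frank-Wolfe.** *For Frank-Wolfe with step-size $\alpha\in(0,1]$,*

$$\|J_{\pi^t}-J^*\|\le\big(1-\alpha(1-\gamma)\big)^t\,\|J_{\pi^0}-J^*\|.$$

**(c) NPG with softmax policies and adaptive step-sizes.** *Let $\epsilon>0$ and $i^*_t(s)\in\arg\min_iQ_{\pi^t}(s,e_i)$. If*

$$\alpha_t(s)\ge\frac{2}{(1-\gamma)\epsilon}\log\frac{2}{\pi^t(s,i_t^*(s))}$$

*for all $t$ and $s$, then*

$$\|J_{\pi^t}-J^*\|\le\Big(\frac{1+\gamma}2\Big)^t\|J_{\pi^0}-J^*\|+\epsilon.$$

**Discussion of results:**

1. *What has been removed.* Part (a) no longer needs the limit of the search curve, a prior analysis of policy iteration, or the Bellman residual. Part (b) needs no argument of its own. Part (c) needs no action gaps, closed-form update or three-point lemma, and even convexity of the penalty plays no role. Inequality (1), used twice, does the work of monotonicity and contraction. We do not invoke the performance difference lemma, the Bellman optimality equation, or the existence of an optimal policy.

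2. *A sharper form of (c).* The proof gives the bound $\gamma^t\|J_{\pi^0}-J^*\|+\epsilon/2$. A bound of this form is already known (Johnson et al., 2023, Theorem 4.1).

3. *The convention in (a) is needed.* Line search over the closure can select a suboptimal deterministic policy, from which no KL step of finite size can move. Appendix A gives an example that starts from the uniform policy.

### 4.1 Proof of Theorem 1

**Lemma 1.** *Let $\pi'$ be a penalized step from $\pi$. For every state $s$ and every $\lambda\in[0,1]$,*

$$E_{\pi'}(s)\le(1-\lambda)E_\pi(s)+\lambda\gamma\|E_\pi\|+R_s\big((1-\lambda)\pi(s)+\lambda\pi_+(s)\big).$$

*Proof.* Let $M=\max_s\big(J_{\pi'}(s)-J_\pi(s)\big)$. By (1), and then by (2) and $R_s\ge0$, all $s$ and $a$ satisfy

$$J_{\pi'}(s)\le Q_\pi(s,\pi'(s))+\gamma M\le Q_\pi(s,a)+R_s(a)+\gamma M.\tag{5}$$

Taking $a=\pi(s)$ in each state gives $M\le\gamma M$. Hence $M\le0$, and the last term of (5) can be dropped.

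For any policy $\sigma$ we have $J_\pi-J_\sigma\le E_\pi$, so (1) also gives

$$Q_\pi(s,\pi_+(s))\le\inf_\sigma Q_\pi(s,\sigma(s))\le J^*(s)+\gamma\|E_\pi\|.$$

Now put $a=(1-\lambda)\pi(s)+\lambda\pi_+(s)$ in (5), expand $Q_\pi(s,a)$ by linearity, and subtract $J^*(s)$. ∎

Write $E_t=E_{\pi^t}$. Each part of the theorem follows from a choice of $\lambda$.

**Part (a): Exact line search.** Take $\lambda=1$ at one state $\bar s$ where $E_t(\bar s)=\|E_t\|$, and $\lambda=0$ at all other states. Averaging Lemma 1 over $\rho$ and using (3) gives, for every $\alpha$,

$$\langle\rho,E_{t+1}\rangle\le\langle\rho,E_t\rangle-\rho(\bar s)(1-\gamma)\|E_t\|+\rho(\bar s)R^\alpha_{\bar s}\big(\pi^t_+(\bar s)\big).$$

The last term has infimum zero by (4). Since $\|E_t\|\ge\langle\rho,E_t\rangle$, we obtain

$$\langle\rho,E_{t+1}\rangle\le\big(1-\rho_{\min}(1-\gamma)\big)\langle\rho,E_t\rangle.$$

Iterate, and use $\rho_{\min}\|E_t\|\le\langle\rho,E_t\rangle$ and $\langle\rho,E_0\rangle\le\|E_0\|$.

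**Part (b): Constant step-size Frank-Wolfe.** Take $\lambda=\alpha$. The penalty is zero, so $\|E_{t+1}\|\le(1-\alpha+\alpha\gamma)\|E_t\|$. Iterating gives the bound.

**Part (c): NPG with adaptive step-sizes.** Take $\lambda=1$ and $\pi^t_+(s)=e_{i_t^*(s)}$. The penalty is

$$\frac1{\alpha_t(s)}\log\frac1{\pi^t(s,i^*_t(s))}\le\frac{(1-\gamma)\epsilon}2.$$

Thus $\|E_{t+1}\|\le\gamma\|E_t\|+(1-\gamma)\epsilon/2$, and by induction $\|E_t\|\le\gamma^t\|E_0\|+\epsilon/2$. This implies the claim, since $\gamma\le(1+\gamma)/2$. ∎

## 5 Conclusion and Future Work

Once the four algorithms are written as penalized greedy steps, the three bounds are special cases of one inequality. A step-size rule matters only through the penalty it charges along the segment to the greedy policy. The proof also shows why $\rho_{\min}$ enters the rate in (a): progress is counted at a single state. Bhandari and Russo ask whether this factor is necessary, and we do not settle that question.

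## Appendix A: Details of an MDP on which line search stalls

This example is not used in the proof. It shows that part (a) fails for NPG if the search set is only the closure of the finite steps.

Take states $\{0,1,2\}$, two arms, $\gamma=4/5$ and uniform $\rho$.

- State $0$ is absorbing, and both arms cost $0$.
- In state $1$, the arm *quit* costs $1$ and leads to state $0$. The arm *go* costs $0$ and leads to state $2$.
- State $2$ is absorbing, and its arms cost $0$ and $1$.

Then $J^*\equiv0$. Under the uniform policy $\pi^0$ we have $J_{\pi^0}(2)=5/2$, so the Q-values are $(1,2)$ in state $1$ and $(2,3)$ in state $2$. An NPG step of size $\alpha$ therefore gives the second arm probability $p=1/(1+e^\alpha)$ in both states. The resulting policy has

$$J(2)=5p,\qquad J(1)=1-p+4p^2,\qquad \ell=\frac{(1+2p)^2}{15}.$$

Over the closure $p\in[0,1/2]$, the unique minimizer is $p=0$, so $\pi^1$ always quits. Finite NPG steps preserve zero probabilities, and so do their limits. Hence $J_{\pi^t}(1)-J^*(1)=1$ for all $t\ge1$, while the bound in (a) tends to zero. With the step $\alpha=\infty$ admitted as in Section 3, $\pi^2$ is optimal.
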